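# Tight Conditional Bounds for Learning Products of Linear Forms over Non-Binary Finite Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Klivans and Shpilka learn depth-3 arithmetic circuits with $m$ product gates of fan-in $d$ in time $\mathrm{poly}(n,m,2^d)$, and ask whether homogeneous circuits of superlogarithmic degree can be learned efficiently. We show that over every fixed finite field with $q\ge 3$ elements, exponential dependence on $d$ is necessary already for a *single product gate*. This assumes either local pseudorandom generators of polynomial stretch or the hardness of low-noise LPN over the prime subfield. Membership queries are made at points over the field itself, and hypotheses may be arbitrary circuits.

We also determine the exponent. Under either assumption, the time needed to learn a product of $d$ linear forms from membership and equivalence queries is $q^{\Theta(d/q)}\,\mathrm{poly}(n,d)$, with absolute constants in the exponent. The upper bound is unconditional. Over prime fields of size $p=n^{\Theta(1)}$, products of $O(p)$ forms are learnable in polynomial time, while products of $\omega(p)$ forms are not if local pseudorandom generators of polynomial stretch exist.

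## 1 Introduction

Suppose that an unknown polynomial over a finite field $\mathbb F$ splits into $d$ linear factors. A learner may evaluate it at any point of $\mathbb F^n$, and receives a counterexample whenever it proposes a wrong hypothesis. How long does it take to identify the function?

If $\mathbb F$ is large compared with $d$, or if the polynomial may be evaluated over an extension field, black-box factorization solves the problem in polynomial time [19]. The problem is also easy over $\mathbb F_2$. There a nonzero product is the indicator of an affine subspace, and the learner can maintain the affine span of its counterexamples. We study the fields between these two cases.

### 1.1 Product Gates of Large Fan-in

Beimel et al. [8] used multiplicity automata to learn products of $O(\log n)$ linear forms in polynomial time. More generally, a sum of $m$ products of $d$ linear forms is learnable in time $\mathrm{poly}(n,m,2^d)$; see [9] and [22, Theorem 27]. This bound holds over every fixed finite field. Indeed, for any split of the variables, a product gate expands into $2^d$ terms of rank one, so the Hankel matrices have small rank.

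Klivans and Shpilka [22, Section 4.2] discuss whether logarithmic fan-in is the limit, and leave open the learnability of homogeneous depth-3 circuits of larger degree. Their evidence is that a single product can have exponentially many independent partial derivatives. This is an obstacle only to one method. In fact their example $\prod_{i=1}^n(z+x_i)$ has Hankel blocks of rank at most $n+1$, as interpolation in $z$ shows.

### 1.2 Our Results

We give lower bounds against all learning algorithms, together with a matching algorithm.

- **An algorithm.** Over any field with $q$ elements, a product of $d$ linear forms is exactly learnable in randomized time $q^{O(d/q)}\,\mathrm{poly}(n,d,q)$ (Theorem 21).
- **A matching lower bound.** There is an absolute constant $c>0$ such that, for every fixed $q\ge3$, no learner runs in time $q^{cd/q}\,\mathrm{poly}(n,d)$. This assumes local pseudorandom generators of polynomial stretch, or low-noise LPN over the prime subfield (Theorem 17).
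- **Depth-3 circuits.** Over the same fields and under either assumption, the $2^d$ in [9, 22] cannot be replaced by $2^{o(d)}$. Homogeneous circuits of degree $\omega(\log n)$ are not learnable in polynomial time, even with one product gate (Corollary 18).
- **Large characteristic.** For primes $p=n^{\Theta(1)}$, products of $O(p)$ forms over $\mathbb F_p$ are learnable in polynomial time. Under the assumption on local generators, products of $\omega(p)$ forms are not (Theorem 19).

Both assumptions concern polynomial-time adversaries only. The lower bounds also hold for distribution-free PAC learning with membership queries. Some assumption is needed there, since these functions are PAC-learnable if $\mathrm P=\mathrm{NP}$.

The analysis in [22] assumes that the characteristic is zero or exceeds the degree of every variable. Our hard instances do not obey that restriction, and we do not settle the depth-3 question under it. The last result above shows that hardness appears once the degree exceeds the characteristic by any unbounded factor.

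### 1.3 Our Techniques

We follow the plan of Angluin and Kharitonov [4]: attach a digital signature to each example, and make the target vanish wherever the signature is invalid. New membership queries then return zero. Checking the signature gate by gate would cost polynomially many factors, but over a fixed field we can afford only $O(\log n)$.

We therefore let each example carry all low-degree monomials in the wires of the verification circuit, and check it with a few secret random hyperplanes. Our main technical theorem gives a random product of $O(q)$ linear forms with two properties. It equals exactly $1$ at every correctly encoded point, so examples reveal nothing about it. At any other given point it vanishes with probability at least $1-1/q$.

The difficulty is to obtain an error polynomially small in $q$ from $O(q)$ factors. A polynomial identity in the style of Rédei [24] shows that the Legendre symbol is rigid. A monic polynomial of degree $(p-1)/2$ that equals $\pm1$ on three quarters of $\mathbb F_p$ must be a shift of $X^{(p-1)/2}$. This yields a test with at most eight accepting answers and constant rejection probability, whatever the field. We pack $\Theta(\log q)$ copies of the test into one linear form, and use Weil's bound to make the accepting value equal to $1$.

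### 1.4 The Relationship to Earlier Work

Klivans and Sherstov [21] proved cryptographic hardness for depth-3 arithmetic circuits, and Daniely and Vardi [14] did so for sparse polynomials over $\mathbb F_2$. Both results concern learning *without* membership queries. See [15, Section 1.4] for a survey of hardness results for arithmetic circuits. We take the encoding of a local generator as a learning problem from [14]. The way a single product computes our labels, by combining arithmetic modulo $p$ and modulo $q-1$, resembles the alternating-moduli functions of Boneh et al. [12].

Our tests are linear PCPs, and the quadratic ones are versions of the Hadamard test [6]. The idea that a verifier's queries stay secret when its decisions are predictable appears in [10]. Packing several linear queries into one is due to Barta et al. [7], whose construction our test for large primes follows. Bitansky et al. [11] construct one-query linear proofs with soundness error $O(q^{-1/2})$. Beyond ordinary soundness, we need to reject incorrect proofs of true statements and to accept with a fixed field value, so we give a self-contained construction.

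### 1.5 Organization

Section 2 describes the learning model and the assumptions. Section 3 proves the main technical theorem. Section 4 derives the lower bounds, and Section 5 gives the algorithm.

## 2 Preliminaries

Throughout, $\mathbb F$ is a field with $q$ elements and characteristic $p$. A *form* is a polynomial of degree at most one. It is *homogeneous* if its constant term is zero. We write $[\,\cdot\,]$ for the indicator of a condition.

### 2.1 The Learning Model

The target is a function $f:\mathbb F^n\to\mathbb F$, and hypotheses are Boolean circuits. A membership query returns $f(x)$ for a chosen $x\in\mathbb F^n$. An equivalence query returns a point at which a proposed hypothesis is wrong, if there is one. An *exact learner* uses both kinds of query and finds a hypothesis equal to $f$ with probability at least $0.99$.

A *PAC learner* has membership queries and labeled examples from an arbitrary unknown distribution. With probability at least $0.9$ it must output a hypothesis of error at most $0.1$. An exact learner yields a PAC learner with a fixed polynomial overhead [3], so it suffices to prove lower bounds for PAC learners.

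**Fact 1.** *Let $f$ be a product of $d$ forms. Put $f^h(x_0,x)=f(x/x_0)$ for $x_0\ne0$, and $f^h(0,x)=0$. Then $f^h$ is a product of at most $d+q-1$ homogeneous forms.*

*Proof.* Homogenize each form, and multiply by $x_0^j$, where $1\le j\le q-1$ and $q-1$ divides $d+j$. □

### 2.2 Cryptographic Assumptions

The first assumption concerns Goldreich's generator [16, 5]. We use it in the form adopted in [14].

**Assumption 2 (local generators).** *For every $s>1$ there are $k$ and $\Phi:\{0,1\}^k\to\{0,1\}$ with the following property. Choose $w\in\{0,1\}^\lambda$ uniformly, and choose $\lambda^s$ independent uniform $k$-tuples $I_i$ of distinct indices in $\{1,\dots,\lambda\}$. For all large $\lambda$, any given probabilistic polynomial-time algorithm has advantage at most $1/3$ in distinguishing $(I_i,\Phi(w_{I_i}))_i$ from the same tuples with independent uniform labels.*

The second is learning parity with low noise, over a prime field; see [2, 18].

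**Assumption 3 (low-noise LPN over $\mathbb F_p$).** *There is $\epsilon>0$ such that, for uniform $w\in\mathbb F_p^\lambda$, any polynomial number of samples $(a,\,a\cdot w+\eta)$ is computationally indistinguishable from uniform. Here $a\in\mathbb F_p^\lambda$ is uniform, and $\eta$ is uniform in $\mathbb F_p$ with probability $\lambda^{-\epsilon}$ and zero otherwise.*

Each assumption implies that one-way functions exist. This is standard for LPN. Under Assumption 2, inverting the generator with probability $1/2$ would distinguish it, so the generator is weakly one-way. The only other consequence we use is the following.

**Lemma 4.** *Under either assumption, for every integer $s\ge2$ there are a constant $k$, a predicate $\Phi$ on $k$-tuples, and a polynomial-time experiment as follows.*

*The experiment draws a secret, which determines forms $L=(L_1,\dots,L_k)$ in $\lambda^2$ variables. Given the secret, it draws $\lambda^s$ independent, identically distributed points $y_i\in\{0,1\}^{\lambda^2}$, and labels them $\beta_i=\Phi(L(y_i))$. There is also a null distribution on sequences $(y_i,\beta_i)_i$, in which the labels are uniform bits, independent of each other and of the points. No polynomial-time algorithm distinguishes the two with advantage at least $1/2$ for all large $\lambda$.*

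*Under Assumption 2 the forms have integer coefficients and $L_j(y_i)\in\{0,1\}$. Under Assumption 3 they are forms over $\mathbb F_p$.*

*Proof.* Under Assumption 2, write each index of $I_i$ as a unit vector of length $\lambda$, and pad with zeros to obtain $y_i$. Let $L_j$ be the inner product of $w$ with the $j$-th of these vectors.

Under Assumption 3, fix $k>2s/\epsilon$. To produce a point, take $k$ samples $(a_j,b_j)$ with noise terms $\eta_j$, and a uniform bit $\beta$. Let $y$ list the entries of the pairs $(a_j,b_j+\beta)$, each written as a unit vector of length $p$. This fits into $\lambda^2$ bits for large $\lambda$. The quantity
$$L_j(y)=(b_j+\beta)-a_j\cdot w=\beta+\eta_j$$
is linear in $y$. Let $\Phi$ test whether more than half of its arguments equal $1$. Then $\Phi(L(y))=\beta$ except with probability $2^k\lambda^{-\epsilon k/2}=o(\lambda^{-s})$. If the samples are replaced by uniform ones, $\beta$ becomes independent of $y$. □

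**Theorem 5** ([25]; [17, Section 6.5.2]). *If one-way functions exist, there is a stateless signature scheme with deterministic verification that is strongly unforgeable. That is, a polynomial-time algorithm with the public key and a signing oracle has negligible probability of producing a valid message–signature pair that the oracle did not supply.*

By canonical padding, we may assume that messages of a given length have signatures of a fixed length.

### 2.3 Character Sums

**Theorem 6** (Weil; see [23, Theorem 5.41]). *Let $\chi$ be a multiplicative character of $\mathbb F$ of order $r>1$, with $\chi(0)=0$. Let $g$ be a monic polynomial that has $\tau\ge1$ distinct roots in its splitting field and is not an $r$-th power. Then $\left|\sum_{c\in\mathbb F}\chi(g(c))\right|\le(\tau-1)\sqrt q$.*

## 3 Guarding a Set with Random Hyperplanes

In this section $q\ge3$. Let $Q_1,Q_2,\dots$ be finitely many polynomials of degree at most two in $z=(z_1,\dots,z_\nu)$, including every $z_i^2-z_i$. Let $Z\subseteq\{0,1\}^\nu$ be their set of common zeros in $\mathbb F^\nu$.

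**Definition 7.** *The encoding of degree $\Delta\ge2$ maps $\zeta\in\mathbb F^\nu$ to the vector $E(\zeta)=(M(\zeta))_M$, where $M$ ranges over all monomials of degree between $1$ and $\Delta$. For an arbitrary vector $x=(x_M)_M$ over $\mathbb F$, let $\pi_x$ be the linear functional on polynomials of degree at most $\Delta$ given by $\pi_x(1)=1$ and $\pi_x(M)=x_M$.*

For a fixed polynomial $g$, the value $\pi_x(g)$ is a form in $x$, and $\pi_{E(\zeta)}(g)=g(\zeta)$.

**Definition 8.** *A guard with error $\varepsilon$ is a random product $V$ of forms in $x$ such that $V$ always equals $1$ on $E(Z)$, and $\Pr[V(x)\ne0]\le\varepsilon$ for each $x\notin E(Z)$.*

Our main technical theorem bounds the number of factors independently of $\nu$ and of the equations.

**Theorem 9.** *There is an absolute constant $C$ such that, for every integer $\kappa\ge1$, a guard with error $q^{-\kappa}$ and at most $C\kappa q$ factors exists in each of the following cases.*

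1. *$\mathbb F$ is any field with $q\ge3$, where $\Delta=2$ if $p\le7$ and $\Delta=(p-1)/2$ otherwise.*
2. *$q=p\ge\nu^8$, $\nu\ge16$, and $\Delta=2$.*

### 3.1 Indicators of Small Sets

**Lemma 10.** *If $A\subseteq\mathbb F^r$ and $1\le|A|\le q$, then the indicator of $A$ is a product of at most $q^{r+1}$ forms.*

*Proof.* Let $b\notin A$. At most $q(q^{r-1}-1)+1<q^r$ linear functionals vanish at $a-b$ for some $a\in A$. Choose a functional $\ell_b$ that vanishes at none of these vectors. Then $\prod_{b\notin A}\ell_b(y-b)^{q-1}$ is the indicator of $A$. □

For smaller sets we need far fewer factors. The next lemma uses a standard argument that bounds the diameter of a Cayley graph by character sums, as in [13].

**Lemma 11.** *Let $T\subseteq\mathbb F$ have size $\tau$, where $1\le\tau\le q^{1/4}$. Every function $\varphi:T\to\mathbb F^*$ agrees on $T$ with a product of $4\tau$ forms $c-X$, with $c\notin T$.*

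*Proof.* Work in the group $\Gamma=(\mathbb F^*)^T$. For $c\notin T$, let $v_c=(c-a)_{a\in T}\in\Gamma$. Fix a character $\chi$ of $\mathbb F^*$ of order $q-1$. A nontrivial character of $\Gamma$ has the form $\theta(v)=\chi(\prod_a v_a^{m_a})$, where $1\le m_a\le q-1$ and not all $m_a$ equal $q-1$. Theorem 6, applied to $\prod_a(X-a)^{m_a}$, gives
$$\Big|\sum_{c\notin T}\theta(v_c)\Big|\le(\tau-1)\sqrt q\le q^{-1/4}(q-\tau).$$
The number of sequences $c_1,\dots,c_{4\tau}$ with $\prod_i v_{c_i}=\varphi$ is therefore
$$\frac1{|\Gamma|}\sum_\theta\overline{\theta(\varphi)}\Big(\sum_{c\notin T}\theta(v_c)\Big)^{4\tau}\ \ge\ \frac{(q-\tau)^{4\tau}}{|\Gamma|}\big(1-|\Gamma|\,q^{-\tau}\big)>0. \qquad\square$$

**Lemma 12.** *Let $A\subseteq\mathbb F^r$ with $1\le|A|\le q^{1/4}$. There is a random product of at most $4q$ forms that always equals $1$ on $A$, and is nonzero at each given $b\notin A$ with probability at most $q^{-3/4}$.*

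*Proof.* Choose a uniformly random linear functional $\ell$, and put $T=\ell(A)$. The polynomial $\prod_{c\notin T}(c-X)$ is nonzero exactly on $T$. By Lemma 11, multiplying it by $4|T|$ further forms makes it the indicator of $T$. The total number of factors is $q+3|T|\le4q$. Now substitute $\ell$ for $X$. For $b\notin A$ we have $\Pr[\ell(b)\in T]\le|A|/q$. □

### 3.2 A Test with Eight Accepting Answers

We first prove the rigidity of the Legendre symbol.

**Lemma 13.** *Let $p$ be odd and $e=(p-1)/2$. Let $P\in\mathbb F[X]$ be monic of degree $e$ and not of the form $(X+c)^e$. Then the set $B=\{a\in\mathbb F_p: P(a)\notin\{1,-1\}\}$ has at least $(p+3)/4$ elements.*

*Proof.* Let $b=|B|$ and $R=\prod_{a\in B}(X-a)$. The polynomial $(P^2-1)R$ vanishes on $\mathbb F_p$, so
$$(P^2-1)R=(X^p-X)S \tag{1}$$
for a monic polynomial $S$ of degree $b-1$. Differentiating gives
$$2PP'R+(P^2-1)R'=-S+(X^p-X)S'.$$
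Multiply by $S$ and use (1). Writing $W=R'S-RS'$, we obtain
$$P\,(2P'RS+PW)=W-S^2.$$

Suppose that $b<(p+3)/4$. The right side has degree at most $2b-2<e$ and is divisible by $P$. Hence $W=S^2$, which says that the rational function $R/S-X$ has derivative zero. In lowest terms, its numerator and denominator then both have derivative zero. Their degrees are less than $p$, so they are constants.

Thus $R=(X+c)S$ for some $c\in\mathbb F$, and (1) becomes $(P^2-1)(X+c)=X^p-X$. It follows that $c\in\mathbb F_p$, so $X^p-X=(X+c)^p-(X+c)$ and $P^2=(X+c)^{p-1}$. Since $P$ is monic, $P=(X+c)^e$, a contradiction. □

A *test* consists of random polynomials $g_1,\dots,g_r$ of degree at most $\Delta$ and a fixed set $A\subseteq\mathbb F^r$. It accepts $x$ if $(\pi_x(g_1),\dots,\pi_x(g_r))\in A$.

**Lemma 14.** *In case 1 of Theorem 9 there is a test with $r\le4$ and $|A|\le\min(q,8)$ that always accepts each $x\in E(Z)$, and rejects each other $x$ with probability at least $1/32$.*

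*Proof.* One query is a uniformly random $\mathbb F$-linear combination of the $Q_i$, and its answer is required to be $0$. This does not enlarge $A$, and it rejects $E(\zeta)$ with probability $1-1/q$ for every $\zeta\in\mathbb F^\nu\setminus Z$.

The remaining queries handle vectors $x$ outside the image of $E$. For such an $x$, put $\zeta_i=\pi_x(z_i)$. Some monomial $M$, of degree $j\ge2$, has $x_M\ne M(\zeta)$. Let $u=\sum_i\rho_iz_i$ for uniform $\rho\in\mathbb F_p^\nu$.

*The case $p=2$.* Let $v$ be an independent copy of $u$. Query $(u,v,uv)$, and accept the four triples $(a,b,ab)$ with $a,b\in\mathbb F_2$. Note that $q\ge4$ here. The difference $\pi_x(uv)-\pi_x(u)\pi_x(v)$ is a nonzero bilinear form in the coefficients of $u$ and $v$. It is therefore nonzero with probability at least $1/4$.

For odd $p$ we have $j<p$, so multinomial coefficients of order $j$ are nonzero. Consequently
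$$\pi_x(u^j)-\pi_x(u)^j \tag{2}$$
is a nonzero polynomial of degree $j$ in $\rho$. By the Schwartz–Zippel lemma it is nonzero with probability at least $1-j/p$.

*The case $p\in\{3,5,7\}$.* Query $(u,u^2)$, and accept the $p$ pairs $(a,a^2)$ with $a\in\mathbb F_p$. Here $j=2$, so $x$ is rejected with probability at least $1/3$.

*The case $p\ge11$.* Let $e=(p-1)/2=\Delta$, and choose distinct $a,a'\in\mathbb F_p$ at random. Query $(a+u)^e$ and $(a'+u)^e$, and accept the eight pairs in $\{0,1,-1\}^2\setminus\{(0,0)\}$. At a point of $E(Z)$ the answers are the Legendre symbols of two distinct elements of $\mathbb F_p$, so the test accepts.

For the vector $x$, the quantity (2) is nonzero with probability greater than $1/2$. Fix such a $\rho$, and consider the monic polynomial
$$P(X)=\sum_{i=0}^e\binom ei\,\pi_x(u^i)\,X^{e-i}.$$
The two answers are $P(a)$ and $P(a')$. If $P=(X+c)^e$, comparing coefficients would give $\pi_x(u^i)=c^i$ for all $i\le e$, and (2) would vanish. So Lemma 13 applies. Both $a$ and $a'$ lie in its set $B$ with probability
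$$\frac{|B|(|B|-1)}{p(p-1)}\ge\frac1{16}.$$
In that event either some answer lies outside $\{0,1,-1\}$ or both answers are zero, and the test rejects. □

### 3.3 Proof of Theorem 9

It suffices to construct a guard with at most $2^{48}q$ factors and error at most $q^{-1/1536}$, and to multiply $1536\kappa$ independent copies. We have not optimized these constants. In each case below we substitute the answers $\pi_x(g_i)$ of a test into a product of forms. The result is a product of forms in $x$.

*Case 1, with $q<2^{12}$.* Apply Lemma 10 to the accepting set of Lemma 14. There are at most $q^5\le2^{48}q$ factors, and the error is at most $31/32\le q^{-1/1536}$.

*Case 1, with $q\ge2^{12}$.* Run $m=\lfloor(\log_2q)/12\rfloor$ independent copies of the test. The accepting set $A^m$ has size at most $8^m\le q^{1/4}$. Lemma 12 gives a guard with at most $4q$ factors and error at most
$$(31/32)^m+q^{-3/4}\le(31/32)^m+2^{-9m}\le(63/64)^m\le q^{-1/1536}.$$
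The last inequality uses $m\ge(\log_2q)/24$.

*Case 2.* Let $H=\lfloor p^{1/8}\rfloor$, choose $\rho$ uniformly from $\{0,\dots,H-1\}^\nu$, and put $u=\sum_i\rho_iz_i$. Query $u$, $u^2$ and a random combination of the $Q_i$. Accept the triples $(a,a^2,0)$ with $0\le a<\nu H$. There are at most $p^{1/4}$ of them, and every point of $E(Z)$ is accepted.

A point $E(\zeta)$ with $\zeta\notin Z$ is accepted with probability at most $1/p$. A vector outside the image of $E$ is accepted with probability at most $2/H$, by the Schwartz–Zippel lemma applied to (2) with $j=2$. Since $p\ge2^{32}$, Lemma 12 gives a guard with at most $4p$ factors and error at most $2/H+p^{-3/4}\le p^{-1/16}$. □

## 4 Hardness of Learning a Single Product

We treat two settings together.

- **Setting I.** The field is fixed and $q\ge3$. Either Assumption 2 holds, or Assumption 3 holds for its characteristic $p$.
- **Setting II.** The field is $\mathbb F_p$, where $p=p(n)$ is a prime computable in time $\mathrm{poly}(n)$ and $n^\gamma\le p\le n^{1/\gamma}$ for a constant $\gamma>0$. Assumption 2 holds.

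To each $y\in\{0,1\}^{\lambda^2}$ we associate a *message* $\mu(y)$. In Setting I it lists the values at $y$ of all monomials of degree at most $p-1$. In Setting II it is $y$ itself. Fix $\xi\in\mathbb F\setminus\{0,1\}$. We first show that a constant number of factors suffices to compute the labels.

**Lemma 15.** *Let $k$, $\Phi$ and $L$ be as in Lemma 4. There is a product $G$ of at most $K$ forms such that $G(\mu(y))=\xi^{\Phi(L(y))}$ for every point $y$ that the experiment can produce. In Setting I we may take $K=p^k$. In Setting II we may take $K=2^{k+2}$, once $p\ge2^{4k}$.*

*Proof.* In Setting II, the form $\sum_j2^{j-1}L_j(y)$ takes values in $\{0,\dots,2^k-1\}$ and determines $L(y)$. Apply Lemma 11 to this set.

In Setting I, regard $\Phi$ as a predicate on $\mathbb F_p^k$, extending it if necessary. Since $p$ is coprime to $q-1$, there is $\theta\in\mathbb F^*$ with $\theta^{p^k}=\xi$. For $v\in\mathbb F_p^k$ define $\varphi_v:\mathbb F_p\to\mathbb F^*$ by
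$$\varphi_v(c)=\prod_{b:\,\Phi(b)=1}\theta^{\,[c=v\cdot b]-[c=v\cdot b+1]}.$$
For all $b,b'\in\mathbb F_p^k$ we have the integer identity
$$\sum_v\big([v\cdot(b'-b)=0]-[v\cdot(b'-b)=1]\big)=p^k\,[b'=b].$$
Hence $\prod_v\varphi_v(v\cdot b')=\xi^{\Phi(b')}$. Each $\varphi_v$ is given by a univariate polynomial over $\mathbb F$ of degree at most $p-1$. Thus $\varphi_v(v\cdot L(y))$ has degree at most $p-1$ in $y$, and is a form in $\mu(y)$. □

**Theorem 16.** *There is an absolute constant $C'$ such that the following holds in Settings I and II. Let $t$ be a positive integer with $n^t\ge q$ for all large $n$. Then products of at most $C'\,t\,q\log_qn$ homogeneous forms in $n$ variables have no PAC learner running in time $n^t$.*

*Proof.* Let $C'=3C+2$, and suppose that such a learner exists.

**The parameters.** Generate keys for the scheme of Theorem 5 with security parameter $\lambda$. Consider the Boolean circuit that verifies a message–signature pair under this public key, for messages of the length of $\mu(y)$. Let $z_1,\dots,z_\nu$ be its wires, including the inputs. Quadratic equations express that the wires are Boolean, that each gate is correct, and that the output is $1$. Their solution set $Z$ is in bijection with the valid pairs.

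Let $E$ be the encoding from case 1 of Theorem 9 in Setting I, and from case 2 in Setting II. Both $\nu$ and the length of $E$ are polynomial in $\lambda$. Choose an integer $\alpha$ so that $n=\lambda^\alpha$ exceeds this length and, in Setting II, so that $n^\gamma\ge\nu^8$. Only now apply Lemma 4, with $s=\alpha t+1$. This order is possible because the length $\lambda^2$ of its points does not depend on $s$ or $k$. Put $N=n^t$ and $\kappa=\lceil(t+1)\log_qn\rceil$.

**The target.** Draw a guard $V$ for $Z$ with error $q^{-\kappa}$. The message bits are among the coordinates of $x$, so the product $G$ of Lemma 15 is a product of forms in $x$. Let $f=VG$.

The learner's target is $f^h$ from Fact 1, padded with irrelevant variables to $n$ variables. Since $t\log_qn\ge1$, we have $\kappa\le3t\log_qn$. For large $\lambda$, the number of factors is therefore at most
$$C\kappa q+K+q\le C'\,t\,q\log_qn.$$
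Examples have $x_0=1$ and zero padding. A query to $f^h$ either has the known answer $0$ or amounts to one query to $f$. We may therefore speak of examples and queries for $f$.

Given a point $y$, sign $\mu(y)$, let $\zeta\in Z$ be the resulting wire values, and form the example $x=E(\zeta)$. For points from the experiment of Lemma 4,
$$f(x)=G(\mu(y))=\xi^{\Phi(L(y))}.$$

**The distinguisher.** On input $(y_i,\beta_i)_i$, generate signature keys and form the examples $x_1,\dots,x_{N+\lambda}$. Run the learner for at most $N$ steps, supplying the labeled examples $(x_i,\xi^{\beta_i})$ for $i\le N$. If a membership query equals some $x_i$ with $i\le N$, answer with the label of the first such $x_i$. Answer every other query with $0$.

Accept if the learner outputs a circuit $h$ with $h(x_i)=\xi^{\beta_i}$ for at least three quarters of the indices $N<i\le N+\lambda$. This takes time polynomial in $\lambda$, and uses neither $V$ nor $G$.

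**The null distribution.** The last $\lambda$ labels are uniform and independent of $h$ and of the points $x_i$. Since $\xi\ne1$, Hoeffding's inequality bounds the acceptance probability by $e^{-\Omega(\lambda)}$.

**The real experiment.** Compare the simulation with a run that uses the same examples and coins but has a true membership oracle for $f$. The runs coincide unless the simulated learner makes a query $x\notin\{x_1,\dots,x_N\}$ with $V(x)\ne0$. There are two possibilities.

If $x\in E(Z)$, then $x$ contains a valid message–signature pair different from the first $N$ pairs. A forger can run the experiment of Lemma 4 and the simulated learner using $N$ signing queries. So such a query occurs with negligible probability.

Otherwise $x\notin E(Z)$. Given the keys, the simulation is independent of $V$. The probability that $V$ is nonzero at any of its queries outside $E(Z)$ is thus at most $Nq^{-\kappa}\le1/n$.

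The two runs therefore coincide with probability $1-o(1)$. Once the keys, the secret and $V$ are fixed, the run with the true oracle is a legitimate PAC learning experiment. With probability at least $0.9$ its hypothesis has error at most $0.1$, and then it passes the final check with probability $1-e^{-\Omega(\lambda)}$. The distinguisher has advantage at least $0.9-o(1)$, contradicting Lemma 4. □

**Theorem 17.** *There is an absolute constant $c>0$ such that, in Setting I, no exact or PAC learner for products of at most $d$ homogeneous forms runs in time $q^{cd/q}\,\mathrm{poly}(n,d)$. The polynomial may depend on the field.*

*Proof.* Take $c=1/(2C')$, and suppose that a PAC learner runs in time $q^{cd/q}(nd)^a$. Let $t\ge4a$ be a positive integer and $d=\lfloor C'tq\log_qn\rfloor$. For large $n$, the time is at most $n^{t/2}n^{2a}\le n^t$, contradicting Theorem 16. Dividing $c$ by an absolute constant absorbs the conversion from exact to PAC learning. □

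**Corollary 18.** *In Setting I, homogeneous depth-3 circuits with $m$ product gates of fan-in at most $d$ are not learnable in time $2^{o(d)}\,\mathrm{poly}(n,m)$. For every $d(n)=\omega(\log n)$, those of degree at most $d(n)$ are not learnable in time $\mathrm{poly}(n,m)$. Both statements hold already for $m=1$.*

*Proof.* The first statement follows from Theorem 17. The second follows from Theorem 16, because for every $t$ we eventually have $d(n)\ge C'tq\log_qn$. □

**Theorem 19.** *In Setting II, products of at most $d(n)$ homogeneous forms are not learnable in time $\mathrm{poly}(n)$ if $d(n)=\omega(p(n))$. If $d(n)=O(p(n))$, they are exactly learnable in time $\mathrm{poly}(n)$, with no cryptographic assumption.*

*Proof.* For each fixed integer $t\ge1/\gamma$, the bound in Theorem 16 is at most $C'tp/\gamma=O(p)$. This proves the first statement. The second follows from Theorem 21 below. □

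## 5 A Matching Algorithm

The set where a product is nonzero avoids the hyperplane of each factor. We show that this makes every factor visible in the Fourier spectrum of the set. Fix a nontrivial additive character $\psi$ of $\mathbb F$. We use two known results.

**Fact 20.**

1. *([20]) A nonzero function on $\mathbb F^n$ of degree at most $d$ is nonzero on at least a $q^{-\lceil d/(q-1)\rceil}$ fraction of the points.*
2. *([1]) Given query access to $g:\mathbb F^n\to\{0,1\}$ and $\tau>0$, one can compute in time $\mathrm{poly}(n,q,1/\tau)$ a list that, with probability at least $0.99$, contains every $a\in\mathbb F^n$ with $|\mathbb E_x[g(x)\psi(a\cdot x)]|\ge\tau$.*

**Theorem 21.** *Over every finite field, products of at most $d$ forms are exactly learnable in randomized time $q^{O(d/q)}\,\mathrm{poly}(n,d,q)$, with absolute implied constants. Every hypothesis is a product of forms, possibly more than $d$ of them.*

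*Proof.* First ask an equivalence query with the zero function. We may then assume that $f$ is nonzero, and we have a point where it is nonzero. Let $g(x)=[f(x)\ne0]$. By Fact 20, $\mathbb E[g]\ge\delta:=q^{-1-2d/q}$.

Let $\ell(x)=a\cdot x+b$ be a nonconstant factor of $f$. Since $g$ vanishes wherever $\ell$ does,
$$\sum_{c\in\mathbb F}\mathbb E_x\big[g(x)\,\psi(c\,\ell(x))\big]=0.$$
The term $c=0$ is at least $\delta$. Hence some $c\ne0$ satisfies $|\mathbb E_x[g(x)\psi(ca\cdot x)]|\ge\delta/q$.

Compute the list of Fact 20 with $\tau=\delta/q$, and assume that this step succeeds. Let $\mathcal L$ consist of the forms $a'\cdot x+b'$ with $a'$ in the list and $b'\in\mathbb F$, together with the nonzero constants. Then $f$ is a product of members of $\mathcal L$, and $|\mathcal L|\le\mathrm{poly}(n,q,1/\delta)$.

Maintain the set $Y$ of counterexamples. We will see that $f$ is nonzero on all of them. Let $\mathcal L_Y$ be the set of forms in $\mathcal L$ that have no zero in $Y$. Find exponents $e_\ell\in\{1,\dots,q-1\}$ such that
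$$h=\prod_{\ell\in\mathcal L_Y}\ell^{\,e_\ell}$$
agrees with $f$ on $Y$, and propose $h$. After taking discrete logarithms, finding the exponents means solving a linear system modulo $q-1$. A solution exists, since the true factors lie in $\mathcal L_Y$ up to scalars and unused forms can be given exponent $q-1$.

Every exponent is positive, so $h$ vanishes wherever $f$ does. A counterexample $x$ therefore has $f(x)\ne0$, as claimed.

If $h(x)=0$, adding $x$ to $Y$ removes a form from $\mathcal L_Y$. This happens at most $|\mathcal L|$ times. Otherwise $\mathcal L_Y$ is unchanged, and the new equation excludes the current solution. The solution set is a coset in $\mathbb Z_{q-1}^{\mathcal L_Y}$, so its size is at least halved. This happens at most $|\mathcal L|\log_2q$ times between removals. The total time is polynomial in $n$, $q$ and $1/\delta$. □

### 5.1 Discussion

Under either assumption, Theorems 17 and 21 determine the exponent up to an absolute constant for every fixed finite field other than $\mathbb F_2$. The exception is necessary, because a single product over $\mathbb F_2$ is learnable in polynomial time at every degree. The restriction to queries over $\mathbb F$ is also necessary, because of black-box factorization.

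Two cases are not covered by our lower bounds. The first is characteristic that is unbounded but $n^{o(1)}$. There the encoding of degree $(p-1)/2$ is too long, and case 2 of Theorem 9 does not apply. The second is the depth-3 question of [22] in characteristic zero, where a hard family would need more than one product gate.
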